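# A Short Proof of Exact Detection for the Quadratic Programming Relaxation Based MIMO Detector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Li, Chen, and Liu relaxed multiple-input multiple-output (MIMO) detection to a nonconvex quadratic program over a product of simplices, and solved it by a projected Newton based quadratic penalty (PN-QP) method. Their main theorem asserts that, under two conditions on the channel and the noise, PN-QP converges to the point encoding the transmitted vector. We give a short, self-contained proof. The relaxed objective is an average of the discrete one, and a double count turns this into a formula for its derivative toward the transmitted vector. The formula excludes all other stationary points at once, including the fractional ones that the original argument does not treat. No semidefinite programming is used. One of the two conditions is dropped, and the other is weakened by a factor of $\sqrt2$.

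**Key words.** MIMO detection, quadratic programming relaxation, quadratic penalty method, multilinear extension

## 1. Introduction

In MIMO detection, a receiver knows a channel matrix $H\in\mathbb C^{m\times n}$ and observes

$$r=Hx^*+v, \tag{1.1}$$

where $v\in\mathbb C^m$ is noise and $x^*$ is the transmitted vector to be recovered. We consider $M$-phase-shift keying with $M\geqslant2$, so that the entries of $x^*$ lie in

$$\mathcal X=\{s_1,\ldots,s_M\},\qquad s_l=\exp\big(2\pi\mathrm i(l-1)/M\big).$$

Maximum likelihood detection under Gaussian noise leads to the NP-hard problem [11]

$$\min_{x\in\mathcal X^n}\ F(x)\triangleq\|Hx-r\|_2^2. \tag{P}$$

Throughout, we write

$$Q=(q_{ij})=H^\dagger H,\quad D=\operatorname{Diag}(q_{11},\ldots,q_{nn}),\quad \overline Q=Q-\tfrac12D,\quad c=-H^\dagger r,\quad u=H^\dagger v. \tag{1.2}$$

Recovery guarantees are available for several kinds of detectors. Lu et al. [6] showed that an enhanced semidefinite relaxation (SDR) of (P) recovers $x^*$ when

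$$\lambda_{\min}(Q)\sin\left(\frac\pi M\right)>\|H^\dagger v\|_\infty, \tag{1.3}$$

and Jiang et al. [4] characterized the tightness of its complex version. Among methods working directly on $\mathcal X^n$, the generalized power method was analyzed in [5]. For binary signals and random channels, a rounded linear estimate followed by sign flips was recently analyzed in [9].

Our subject is the approach of Zhao, Li, Chen, and Liu [12], who introduced the relaxation (RSQP) and the PN-QP method recalled below. Their exact detection theorem [12, Theorem 4.9] assumes both (1.3) and

$$\sqrt2\,\lambda_{\min}(\overline Q)\sin\left(\frac\pi M\right)>\|H^\dagger v\|_\infty. \tag{1.4}$$

It concludes that the point $t^*$ encoding $x^*$ is the unique global minimizer of (RSQP), and that PN-QP converges to $t^*$.

The proof in [12], the only one we know of, has three parts. Uniqueness of the minimizer is taken from the semidefinite duality analysis in [6] and carried through a chain of equivalent formulations. The other vertices of the feasible set are shown to be nonstationary by means of five identities and an inequality, which are proved in a separate report. Finally, a convergence theorem for penalty methods is quoted. That theorem allows accumulation points that are not vertices, and the argument does not address them.

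**Contributions.** We prove both conclusions from first principles under the single condition

$$2\,\lambda_{\min}(\overline Q)\sin\left(\frac\pi M\right)>\|H^\dagger v\|_\infty, \tag{1.5}$$

which is implied by (1.4). The simplification comes from two sources. Firstly, a double count (Lemma 3.1) replaces the matrix and trigonometric identities. Secondly, the count applies at every feasible point. It therefore covers the fractional points and also yields uniqueness of the minimizer, so the SDR and the chain of reformulations are not needed. The limit of the penalty iterates is then identified directly.

Several ingredients are borrowed. The direction $t^*-t$, the matrix $\overline Q$, and the vertex case of (3.3) come from [12, Lemma 4.8] and its proof. Reading a blockwise affine function as an expectation is the standard multilinear extension; see, e.g., [2]. Summing single-coordinate deviations toward a fixed point and then averaging is the pattern of Roughgarden's smoothness arguments in game theory [10]. In that field, inequality (3.4) is called global variational stability [7], and it is known that it can be tested on pure profiles [1, Proposition 3.1]. The limit argument in Section 4 follows the classical scheme [8, Chapter 17], with a multiplier bound like the one given for exact stationary points in [3, Section 4.1]. None of these results is assumed in our proofs.

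Section 2 recalls the relaxation, Section 3 determines its stationary points, and Section 4 proves the exact detection theorem. Section 5 concludes.

As for notation, $(\cdot)^\dagger$ is the conjugate transpose, $\langle a,b\rangle=\operatorname{Re}(a^\dagger b)$, and $\|a\|_\infty=\max_j|a_j|$. The all-ones vector is $\boldsymbol e$, the Kronecker product is $\otimes$, and $\mathbb E$ denotes expectation. A vector $t\in\mathbb R^{nM}$ is split into blocks $\bar t_1,\ldots,\bar t_n\in\mathbb R^M$. The data $H$, $x^*$, and $v$ are fixed and deterministic.

## 2. The Quadratic Programming Relaxation for MIMO Detection

For $t\in\mathbb R^{nM}$, define $z=z(t)\in\mathbb C^n$ by $z_j=\sum_{l=1}^M(\bar t_j)_l\,s_l$. The relaxation of [12] is

$$\min_{t\in\Delta}\ f(t)\triangleq z^\dagger(Q-D)z+2\langle c,z\rangle, \tag{RSQP}$$

where

$$\Delta=\{t\in\mathbb R^{nM}\mid t\geqslant0,\ \boldsymbol e^\top\bar t_j=1,\ j=1,\ldots,n\}.$$

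In [12], $f$ is obtained by writing $z^\dagger Qz+2\langle c,z\rangle$ as a real quadratic function of $t$ and deleting the diagonal blocks of its matrix. The deleted terms are exactly the $q_{jj}|z_j|^2$, so the two definitions agree on all of $\mathbb R^{nM}$. Since $Q-D$ has zero diagonal, $f$ is affine in each block.

The vertices of $\Delta$ are its points with exactly $n$ nonzero entries, and $z(\cdot)$ maps them bijectively onto $\mathcal X^n$. Let $t^*$ be the vertex with $z(t^*)=x^*$. A point $t\in\Delta$ is *stationary* if $\nabla f(t)^\top(t-t')\leqslant0$ for all $t'\in\Delta$.

## 3. Properties of Problem (RSQP)

### 3.1. Averaging Formulas

To each $t\in\Delta$ we attach a random vector $x\in\mathcal X^n$ with independent entries, where $x_j=s_l$ with probability $(\bar t_j)_l$. Then $\mathbb E\,x=z(t)$. Moreover, $x=x^*$ with probability one if and only if $t=t^*$.

For a Hermitian matrix $A$ and $d\in\mathbb C^n$, put

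$$\varphi_A(d)=d^\dagger Ad-2\langle u,d\rangle. \tag{3.1}$$

**Lemma 3.1.** *Let $t\in\Delta$, let $x$ be the attached random vector, and let $d=x-x^*$. Then*

$$f(t)-f(t^*)=\mathbb E\,F(x)-F(x^*)=\mathbb E\,\varphi_Q(d) \tag{3.2}$$

*and*

$$\nabla f(t)^\top(t-t^*)=\mathbb E\,\varphi_{2\overline Q}(d). \tag{3.3}$$

*Proof.* Since $|x_j|=1$ for all $j$,

$$F(x)=x^\dagger(Q-D)x+2\langle c,x\rangle+\operatorname{Tr}(D)+\|r\|_2^2 .$$

The first term involves only products of distinct, hence independent, entries. Thus $\mathbb E\,F(x)=f(t)+\operatorname{Tr}(D)+\|r\|_2^2$. Subtracting the same identity at $t^*$ gives the first equality in (3.2). The second holds because $F(x)-F(x^*)=\|Hd-v\|_2^2-\|v\|_2^2=\varphi_Q(d)$.

Let $t^{[j]}$ be $t$ with its $j$-th block replaced by $\bar t^*_j$. As $f$ is affine in each block,

$$\nabla f(t)^\top(t-t^*)=\sum_{j=1}^n\big(f(t)-f(t^{[j]})\big).$$

Passing from $t$ to $t^{[j]}$ sets $d_j$ to zero and leaves the joint distribution of the other entries unchanged. By (3.2), the $j$-th summand is therefore the expected sum of those terms of

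$$\varphi_Q(d)=\sum_{i\ne k}d_i^\dagger q_{ik}d_k+\sum_i\big(q_{ii}|d_i|^2-2\langle u_i,d_i\rangle\big)$$

that contain $d_j$. Summation over $j$ counts each term of the first sum twice and each term of the second sum once. Since $2(Q-D)+D=2\overline Q$, this gives (3.3). ∎

The sign of both averages is decided by one estimate.

**Lemma 3.2.** *If $A$ is Hermitian and $\lambda_{\min}(A)\sin(\pi/M)>\|u\|_\infty$, then $\varphi_A(x-x^*)>0$ for every $x\in\mathcal X^n\setminus\{x^*\}$.*

*Proof.* With $d=x-x^*$, we have

$$\varphi_A(d)\geqslant\sum_{j:\,d_j\neq0}|d_j|\,\big(\lambda_{\min}(A)|d_j|-2|u_j|\big).$$

The sum is nonempty. Distinct points of $\mathcal X$ are at distance at least $2\sin(\pi/M)$, so each summand is positive. ∎

### 3.2. Stationary Points and Global Minimizers

**Theorem 3.3.** *Under condition (1.5),*

$$\nabla f(t)^\top(t-t^*)>0\qquad\text{for all }t\in\Delta\setminus\{t^*\}. \tag{3.4}$$

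*Consequently, $t^*$ is the unique stationary point and the unique global minimizer of (RSQP).*

*Proof.* Apply Lemma 3.2 with $A=2\overline Q$. The random variable $\varphi_{2\overline Q}(d)$ in (3.3) is zero when $x=x^*$ and positive otherwise. For $t\neq t^*$, the second case has positive probability, which proves (3.4). Hence no point other than $t^*$ is stationary. A global minimizer exists by compactness, and every global minimizer is stationary, so $t^*$ is the only one. ∎

The same lemmas also give the equivalence and tightness results [12, Theorems 3.1, 3.5, and 3.7]. We record this, although Section 4 does not use it.

**Corollary 3.4.** *For arbitrary $H$ and $v$, a point $t\in\Delta$ solves (RSQP) if and only if its attached random vector solves (P) with probability one. In particular, (RSQP) has a global minimizer with exactly $n$ nonzero entries, and its minimizer is unique whenever that of (P) is. Under (1.3), the unique minimizer is $t^*$.*

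*Proof.* By (3.2), minimizing $f$ amounts to minimizing $\mathbb E\,F(x)$. This average is at least $\min_{\mathcal X^n}F$, with equality exactly when $x$ solves (P) with probability one. Equality is attained at the vertex encoding any solution of (P). The uniqueness assertion follows because the distribution of $x$ determines $t$. Under (1.3), Lemma 3.2 with $A=Q$ shows that $x^*$ is the only solution of (P). ∎

*Remark 3.5.* Theorem 3.3 fails for every $M$ if the factor $2$ in (1.5) is increased, even when (1.3) is also assumed. Take $m=n=2$ and $x^*=\boldsymbol e$, and choose $H$ and $v$ so that

$$Q=\begin{bmatrix}4&-1\\-1&4\end{bmatrix},\qquad u=(s_2-1)\boldsymbol e.$$

Then $\lambda_{\min}(Q)=3$, $\lambda_{\min}(\overline Q)=1$, and $\|u\|_\infty=2\sin(\pi/M)$. So (1.3) holds, and the two sides of (1.5) are equal. At the vertex with $z=s_2\boldsymbol e$, we have $(Q-D)z+c=-2(s_1+s_2)\boldsymbol e$. The $l$-th entry of each block of $\nabla f$ is thus $-4\langle s_l,s_1+s_2\rangle$, which attains its minimum at $l=2$. This vertex is therefore a stationary point different from $t^*$.

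## 4. Convergence of the PN-QP Method

### 4.1. The Penalty Iteration

Fix $K\geqslant1$, let $\mathbf B=[0,K]^{nM}$, and let $\Pi_{\mathbf B}$ be the projection onto $\mathbf B$, which acts entry by entry. For $\omega>0$, set

$$f_\omega(t)=f(t)+\frac\omega2\sum_{j=1}^n(\boldsymbol e^\top\bar t_j-1)^2 .$$

PN-QP [12, Algorithm 4.1] uses penalty parameters $\omega_k\uparrow+\infty$ and tolerances $\tau_k\downarrow0$. Its $k$-th iteration applies the projected Newton method to $f_{\omega_k}$ on $\mathbf B$ until it finds a point $t^k$ with

$$\big\|t^k-\Pi_{\mathbf B}\big(t^k-\nabla f_{\omega_k}(t^k)\big)\big\|_2\leqslant\tau_k. \tag{4.1}$$

As in [12, Theorems 4.2 and 4.9], convergence refers to the infinite sequence $\{t^k\}$, which a stopping rule truncates in practice. We use no property of the inner solver other than (4.1).

### 4.2. Exact Detection

**Theorem 4.1.** *Suppose that (1.5) holds, as it does under conditions (1.3) and (1.4). Then $t^*$ is the unique global minimizer of (RSQP), and every sequence $\{t^k\}$ satisfying (4.1) with $\omega_k\to+\infty$ and $\tau_k\to0$ converges to $t^*$. In particular, the sequence generated by PN-QP converges to $t^*$.*

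*Proof.* The first assertion is part of Theorem 3.3. By (4.1), $t^k$ lies within distance $\tau_k$ of $\mathbf B$. Hence $\{t^k\}$ is bounded and $C=\sup_k\|\nabla f(t^k)\|_\infty$ is finite. Write

$$g^k\triangleq\nabla f_{\omega_k}(t^k)=\nabla f(t^k)+\mu^k\otimes\boldsymbol e,\qquad \mu^k_j=\omega_k(\boldsymbol e^\top\bar t^k_j-1).$$

We claim that $|\mu_j^k|\leqslant C+1$ whenever $\tau_k<1/M$.

- If $\mu^k_j>C+1$, then all entries of $\bar g^k_j$ exceed $1$, and some entry $a$ of $\bar t^k_j$ exceeds $1/M$. The projected step in (4.1) lowers this entry by at least $\min\{1,a\}\geqslant1/M$.
- If $\mu^k_j<-(C+1)$, then all entries of $\bar g^k_j$ are below $-1$, and some entry $a$ of $\bar t^k_j$ is below $1/M$. The step raises this entry by at least $\min\{1,K-a\}\geqslant1/M$, since $K\geqslant1$ and $M\geqslant2$.

Both cases contradict (4.1), which proves the claim.

Now let $t$ be any accumulation point of $\{t^k\}$, and pass to a subsequence along which $t^k\to t$ and $\mu^k\to\mu$. Since $\omega_k\to+\infty$, every block of $t$ sums to one. Taking the limit in (4.1) gives

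$$t=\Pi_{\mathbf B}(t-g),\qquad g=\nabla f(t)+\mu\otimes\boldsymbol e .$$

Thus $t\in\Delta$, and the projection inequality, tested at $t^*\in\mathbf B$, gives $g^\top(t-t^*)\leqslant0$. Every block of $t-t^*$ sums to zero, so this reads $\nabla f(t)^\top(t-t^*)\leqslant0$. By (3.4), $t=t^*$. The bounded sequence $\{t^k\}$ has no other accumulation point, and hence converges to $t^*$. ∎

## 5. Conclusions

We have derived the exact detection theorem of [12] from an averaging formula, a one-line estimate, and a compactness argument. The formula also explains the two conditions in [12]. The matrix $Q$ governs the value of $f$, while $2\overline Q$ governs its derivative toward $t^*$, because each interaction between two symbols is counted from both ends. Applying the same estimate to these two matrices gives (1.3) and (1.5), respectively, and (1.5) alone suffices for exact detection.
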